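# RANK CONDITIONS FOR THE STABILITY OF REDUNDANT CONTACT FORCES COMPUTED BY LEAST SQUARES WITH BOUNDS.

Claude

*Autonomous unpublished manuscript*

## Abstract.

Redundant contact and friction forces can be defined as the minimum-norm solution of a linear least squares problem with bounds on the variables. We study its dependence on the matrix, the load and the bounds, assuming that each lower bound is less than the upper one. A small perturbation of size $\eta$ changes the solution by $O(\eta)$ if a single submatrix, determined by the unperturbed problem, keeps its rank. This replaces two hypotheses in a proposition of Lötstedt which, as worded, are shown to be insufficient.

If the matrix ranges over an arbitrary set and the loads and bounds are otherwise unrestricted, only three cases occur. The minimum-norm solution is locally Lipschitz, or locally Hölder with best exponent $1/2$, or discontinuous. Each case is characterized by ranks of submatrices. In the first two cases a logarithmic barrier of weight $\nu\le1$ selects an exact solution within $O(\nu^{1/2})$ of the minimum-norm solution. This selection is locally Lipschitz in all the data with constant $O(\nu^{-1/2})$, and that order is optimal in the second case.

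## 1. Introduction.

A rigid body often has more supports than are needed to hold it. The resultant of the contact forces is then determined, but the individual forces are not. With dry friction the individual forces matter, because each normal force limits a friction force. The time-stepping method of Lötstedt [8] solves a least squares problem with bounds at each step and, in friction problems, uses the solution $x_*$ of least norm. The matrix changes as the bodies move, so the sensitivity of $x_*$ to the matrix is of interest.

Proposition 3 in [8], deduced there from Lötstedt [9], asserts that
$$\|\delta x_*\|\le c\eta \tag{1.1}$$
for small perturbations of size $\eta$ under two hypotheses. The matrix keeps its rank, and the set $S$ of constraints that are forced to be equalities on the null space component is unchanged. The constant $c$ belongs to one unperturbed problem. We prove the following, always with distinct lower and upper bounds.

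(i) Let $F$ be the set of variables that are off their bounds in some solution of the unperturbed problem. Then (1.1) holds if the columns with indices in $F$ keep their rank. Both the rank of the whole matrix and $S$ may change. When $x_*$ is in the relative interior of the solution set and the load may be perturbed freely, this condition is necessary even for continuity.

(ii) On a family of problems in which the load may be perturbed freely, suppose that this rank condition holds at every point. Then a barrier modification of the minimum-norm rule satisfies (1.1) between any two nearby problems, with a locally uniform constant.

(iii) For an arbitrary set of matrices, with all loads and bounds admitted, we determine exactly when $x_*$ is locally Lipschitz, when its best Hölder exponent is $1/2$, and when it is discontinuous. There is no other case.

We also show by an example that the two hypotheses in [8], as worded, do not imply (1.1).

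Stability with non-unique solutions and a fixed matrix is treated by Robinson [13], Meng, Wu and Yang [10], and Yang, Yao and Zhang [21]. Daniel [4] and Cui, Hoheisel, Nghia and Sun [3] allow the matrix to vary, but their solutions are unique. Dantzig, Folkman and Shapiro [5] used the rank of the implicit equalities as a criterion for the continuity of a polyhedron. Our condition is of the same kind.

For strongly convex programs, Slater's condition gives a pointwise Lipschitz bound and a Hölder bound, see the survey by Mestres, Allibhoy and Cortés [11]. An example of Robinson [14] shows that local Lipschitz continuity may still fail. It is recovered under constant rank assumptions on the subsets of active constraints, see Ralph and Dempe [12] and Bednarczuk and Rutkowski [2]. Sufficiency in the Lipschitz case of (iii) is close to those results. The results (i) and (ii) assume neither Slater's condition nor constant rank of all subsets. Agrawal, Lee and Panagou [1] obtain Lipschitz continuity by replacing a quadratic program with a cone program. In (ii) the least squares problem is kept, and only the choice among its solutions is changed.

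The barrier solution is a variant of the analytic centre of Sonnevend [15]. Holder, Sturm and Zhang [7] study such centres for a fixed matrix. The classical bound for weighted pseudoinverses, Stewart [16], is not uniform near a change of rank of a submatrix. We avoid it by sorting the variables into layers, an idea found in Vavasis and Ye [18] and, for perturbations of stiffly weighted problems, in Wei [20]. The additional observation here is that the layers of a barrier solution can be taken among sets whose rank does not change.

The notation and three classical tools are collected in §2. Perturbations of one problem are treated in §3 and families of problems in §4. The mechanical interpretation is given in §5, and the scope of the results is discussed in §6.

## 2. The quadratic programming problem.

The problem is
$$\min\|Ax+d\|,\qquad x\in B=\{x\mid a\le x\le b\}, \tag{2.1}$$
where $A\in\mathbb R^{m\times k}$ and $d$ is called the load. The $a_i$ are finite, and $a_i<b_i$ throughout. The $b_i$ are finite for $i\le\ell$ and infinite for $i>\ell$. Terms containing an infinite $b_i$ are omitted. The numbers $m,k,\ell$ are fixed.

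The data are $p=(A,d,a,b)$. With Euclidean and spectral norms,
$$\|p'-p\|=\max\{\|A'-A\|,\|d'-d\|,\|a'-a\|,\|b'-b\|\}.$$
A prime never denotes a derivative. Column $i$ of $A$ is $A_i$, and $A_J$ consists of the columns with indices in $J$. Range, null space and pseudoinverse are written $R(A)$, $N(A)$ and $A^+$. The letters $C$ and $\gamma$ denote positive constants that may change from line to line.

Since $AB$ is a polyhedron, the solution set $X(p)$ is non-empty. For every solution, $Ax$ is the projection of $-d$ on $AB$. The residual $r=Ax+d$ is therefore unique.

For $x\in B$ define the slacks and the free set by
$$s_i(x)=\min(x_i-a_i,\ b_i-x_i),\qquad J(x)=\{i\mid s_i(x)>0\}.$$
Let $K(x)$ be the cone of vectors $g$ with $g_i\ge0$ if $x_i=a_i$, $g_i\le0$ if $x_i=b_i$, and $g_i=0$ otherwise. The Kuhn-Tucker conditions say that $x\in B$ solves (2.1) if and only if
$$A^T(Ax+d)\in K(x). \tag{2.2}$$

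Let $F=F(p)$ be the union of the sets $J(x)$, $x\in X(p)$, and let $Z$ be its complement. By convexity there is a solution $x^\circ$ with $J(x^\circ)=F$, and the affine hull of $X(p)$ is obtained by adding $N(A_F)$ to $x^\circ_F$. For $i\in Z$ all solutions lie at the same bound, denoted by $\beta_i$. Put $\sigma_i=1$ if it is the lower bound and $\sigma_i=-1$ if it is the upper bound.

### 2.1 The choice of a solution.

Fix a reference point $z\in\mathbb R^k$, and let $x_0(p)$ be the point of $X(p)$ nearest to $z$. For $z=0$ this is $x_*$. A solution $x$ equals $x_0(p)$ if and only if
$$x-z+A^Tu\in K(x)\quad\text{for some }u. \tag{2.3}$$

For $0<\nu\le1$, let $x_\nu(p)$ be the unique minimizer of
$$\sum_{i\in F}\Big(\tfrac12(x_i-z_i)^2-\nu\log(x_i-a_i)-\nu\log(b_i-x_i)\Big) \tag{2.4}$$
over the $x\in X(p)$ with $J(x)=F$. The derivative of term $i$ is
$$\psi_i(x_i)=x_i-z_i-\frac{\nu}{x_i-a_i}+\frac{\nu}{b_i-x_i}.$$
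It is an increasing bijection of $(a_i,b_i)$ onto $\mathbb R$, and its derivative $W_i$ satisfies
$$1+\nu/s_i^2\le W_i\le1+2\nu/s_i^2. \tag{2.5}$$
For $\nu=0$ put $\psi_i(x_i)=x_i-z_i$. For every $\nu\in[0,1]$, a solution $x$ with $J(x)=F$ equals $x_\nu(p)$ if and only if
$$\psi(x)_F\in R(A_F^T). \tag{2.6}$$

Let $\nu>0$, $x=x_\nu(p)$ and $y\in X(p)$. By (2.6), $\psi(x)_F^T(y-x)_F=0$. If the variables in $F$ have $k_F\le2k$ finite bounds, this reads
$$\nu\sum_{i\in F}\Big(\frac{y_i-a_i}{x_i-a_i}+\frac{b_i-y_i}{b_i-x_i}\Big)=k_F\nu+(x-z)^T(y-x).$$
Hence we have the usual centring inequality
$$0\le\nu\,s_i(y)/s_i(x)\le2k\nu+(x-z)^T(y-x),\qquad i\in F. \tag{2.7}$$
For $y=x_0(p)$ the last term is at most $-\|y-x\|^2$. Thus
$$\|x_\nu(p)-x_0(p)\|\le(2k\nu)^{1/2}. \tag{2.8}$$

We shall often choose a solution first and construct the load afterwards.

**Lemma 1.** Let $x\in B$ and $J=J(x)$. Suppose that $A^T\rho\in K(x)$ and that $A_i^T\rho\ne0$ for all $i\notin J$. With the load $d=\rho-Ax$ we have $x\in X(p)$ and $F(p)=J$. If also $\psi(x)_J\in R(A_J^T)$, then $x=x_\nu(p)$.

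**Proof.** By (2.2), $x$ is a solution with residual $\rho$. Every solution has this residual, so by (2.2) it lies at a bound for each $i\notin J$. The last assertion is (2.6). ∎

### 2.2 Three classical results.

**(W)** Wedin [19]. On the matrices that are close to a given matrix and have the same rank, the pseudoinverse is bounded and Lipschitz continuous. So are the orthogonal projectors on the range, the null space and their complements. We also use that a small perturbation cannot lower a rank.

**(H)** Hoffman [6]. For a fixed consistent system of linear equations and inequalities, a point that violates it by at most $\varepsilon$ is within $C\varepsilon$ of a solution. For an inconsistent system, Farkas' lemma gives a positive lower bound on the violation.

**(T)** Tucker [17]. For every subspace $V$ there are non-negative vectors in $V$ and in $V^\perp$ whose sum is strictly positive.

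Given an index set $I$ and signs $\sigma_i$, $i\notin I$, apply (T) to $V=\{(\sigma_ih_i)_{i\notin I}\mid Ah=0\}$. Its complement is $V^\perp=\{(\sigma_iA_i^Tw)_{i\notin I}\mid A_I^Tw=0\}$. We obtain a set $J=\langle I\rangle\supset I$ and vectors $w,h$ such that
$$\begin{aligned}&A_J^Tw=0,\qquad \sigma_iA_i^Tw>0\quad(i\notin J),\\ &Ah=0,\qquad h_i=0\quad(i\notin J),\qquad\sigma_ih_i>0\quad(i\in J\setminus I).\end{aligned} \tag{2.9}$$
For $I=F$ the point $x^\circ+\tau h$ is a solution when $\tau>0$ is small. Thus $\langle F\rangle=F$, and there is a $w$ with
$$A_F^Tw=0,\qquad\sigma_iA_i^Tw>0\quad(i\in Z). \tag{2.10}$$

## 3. Perturbations of one problem.

In this section $p$ is fixed, and $F$, $Z$, $\sigma$ and $x^\circ$ belong to $p$. For other data $p'$, let $\beta_i'$ be $a_i'$ or $b_i'$ according to $\sigma_i$, and put $\eta=\|p'-p\|$. We study the condition
$$\operatorname{rank}A_F'=\operatorname{rank}A_F \tag{3.1}$$
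and then compare it with the hypotheses in [8].

### 3.1 The rank condition.

**Lemma 2.** If (3.1) holds and $\eta$ is sufficiently small, then $\|r'-r\|\le C\eta$. Moreover, for every $x'\in X(p')$ there is a $y\in X(p')$ with
$$y_Z=x_Z',\qquad\|y-x^\circ\|\le C\eta.$$

**Proof.** Relax the perturbed problem by keeping only the constraints $\zeta_i=\sigma_i(x_i-\beta_i')\ge0$, $i\in Z$. Let $\Pi'$ be the orthogonal projector on $R(A_F')^\perp$. Minimization over $x_F$ leaves
$$\min_{\zeta\ge0}\|H'\zeta+e'\|,\qquad H'=\Pi'A_Z'\operatorname{diag}(\sigma),\qquad e'=\Pi'(A_Z'\beta'+d').$$
By (W), $H'-H$ and $e'-e$ are $O(\eta)$. By (2.2) at $x^\circ$, we have $A_F^Tr=0$, $e=r$ and $H^Te\ge0$. By (2.10), $H^Tw>0$. Hence $\|H'\zeta\|\ge\gamma\|\zeta\|$ for $\zeta\ge0$ and small $\eta$.

An optimal $\zeta$ satisfies $\zeta^TH'^T(H'\zeta+e')=0$. Therefore
$$\gamma^2\|\zeta\|^2\le-\zeta^TH'^Te'\le\zeta^T(H^Te-H'^Te')\le C\eta\|\zeta\|.$$
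Every solution $x'$ of the relaxed problem thus has $x_Z'=x_Z^\circ+O(\eta)$ and residual $r+O(\eta)$. Put
$$y_Z=x_Z',\qquad y_F=x_F^\circ-(A_F')^+(A_F'x_F^\circ+A_Z'x_Z'+d').$$
This point also solves the relaxed problem. Since $A_F^+r=0$, we have $y=x^\circ+O(\eta)$, and so $y\in B'$ for small $\eta$. The relaxation therefore has the same optimal value as the perturbed problem. Consequently $y\in X(p')$, and every point of $X(p')$ solves the relaxed problem. ∎

**Proposition 1.** Fix $p$, $z$ and $\nu\in[0,1]$.

(a) There are $c,\eta_0>0$ such that
$$\|x_\nu(p')-x_\nu(p)\|\le c\eta$$
for all $p'$ that satisfy (3.1) and $\eta\le\eta_0$.

(b) Assume that $J(x_\nu(p))=F$, which is automatic if $\nu>0$. Let $(A_n,a_n,b_n)\to(A,a,b)$ be any sequence that violates (3.1) for every $n$. Then there are loads $d_n\to d$ such that $x_\nu(A_n,d_n,a_n,b_n)$ does not converge to $x_\nu(p)$.

**Proof.** Put $x=x_\nu(p)$.

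(a) Let $x'=x_\nu(p')$ and take $y$ from Lemma 2. The points $x'$ are bounded, by (2.8) and $\|x_0(p')-z\|\le\|y-z\|$. Since $A_F'x_F'=A_F'y_F$,
$$x_Z'-x_Z=O(\eta),\qquad A_F(x_F'-x_F)=O(\eta). \tag{3.2}$$

Suppose first that $\nu=0$. By (2.3) there is a $u\in R(A_F')$ such that
$$g=x_F'-z_F+A_F'^Tu\in K'(x')_F.$$
The slacks of $y$ in $F$ are bounded away from zero, so
$$\gamma\|g\|\le g^T(y_F-x_F')=(x_F'-z_F)^T(y_F-x_F')\le C.$$
By (W), $u$ is bounded as well. Consider the following linear system in $(\xi,u)$, where $\xi$ is indexed by $F$:
$$\begin{gathered}A_F\xi=A_Fx_F,\qquad a_F\le\xi\le b_F,\qquad\xi-z_F+A_F^Tu\in K'(x')_F,\\ \xi_i=a_i\ \text{ if }x_i'=a_i',\qquad\xi_i=b_i\ \text{ if }x_i'=b_i'.\end{gathered}$$
It depends on $p'$ only through the pattern of active bounds, so there are finitely many such systems. The pair $(x_F',u)$ violates its system by $O(\eta)$. By (H), for small $\eta$ the system has a solution within $C\eta$ of that pair. Any solution satisfies the Kuhn-Tucker conditions for the projection of $z_F$ on $\{y_F\mid y\in X(p)\}$. Hence $\xi=x_F$, and the bound follows.

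Suppose now that $\nu>0$. By (2.7) for $p'$, the slacks of $x'$ in $F$ are bounded away from zero. Thus $\psi_F$ is Lipschitz in $(x,a,b)$ in the region concerned. Put $\delta=x_F'-x_F$ and $g=\psi(x')_F-\psi(x)_F$, using the unperturbed bounds. Let $P$ be the orthogonal projector on $N(A_F)$. Then $\|g\|\le C\|\delta\|$. Furthermore, $Pg=O(\eta)$ by (2.6) and (W), and $(I-P)\delta=O(\eta)$ by (3.2). Since $W_i\ge1$,
$$\|\delta\|^2\le g^T\delta=(Pg)^T\delta+g^T(I-P)\delta\le C\eta\|\delta\|.$$

(b) Assume that convergence holds for every sequence of loads tending to $d$. Let $\varepsilon_n>0$ be the distance from $(A_n,a_n,b_n)$ to $(A,a,b)$. With $w$ from (2.10), take $d_n=d+\varepsilon_n^{1/3}w$. Denote the selected solutions by $x_n$ and their residuals by $r_n$. By assumption $x_n\to x$.

By (2.2), $\rho_n=r+\varepsilon_n^{1/3}w$ is the shortest vector in the convex set $AB+d_n$. Projecting $x$ on the perturbed box gives $\|r_n\|\le\|\rho_n\|+C\varepsilon_n$. Projecting $x_n$ on $B$ gives a vector $q_n\in AB+d_n$ with $q_n=r_n+O(\varepsilon_n)$. Hence
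$$\|q_n-\rho_n\|^2\le\|q_n\|^2-\|\rho_n\|^2\le C\varepsilon_n,$$
and $r_n=\rho_n+O(\varepsilon_n^{1/2})$. For large $n$ the components of $x_n$ in $F$ are free, and we obtain
$$A_{n,F}^Tr_n=0,\qquad\sigma_iA_{n,i}^Tr_n>0\quad(i\in Z). \tag{3.3}$$

For large $n$ the rank of $A_{n,F}$ exceeds that of $A_F$. There is then a unit vector $v_n\in R(A_{n,F}^T)\cap N(A_F)$. Pass to a subsequence with $v_n\to v$, and extend $v$ by zeros. Let $\hat x\in X(p)$ be the solution selected when $z$ is replaced by $z+\theta v$, with $\theta>0$ small. If $\nu=0$, then $\hat x=x+\theta v$. In both cases $J(\hat x)=F$ and
$$\psi(\hat x)_F=\theta v+A_F^Tu$$
for some $u$. Since $v\notin R(A_F^T)$, we have $\hat x\ne x$.

Define $\hat x_n$ by placing its components in $Z$ at the perturbed bounds and solving
$$\psi_n(\hat x_n)_F=\theta v_n+A_{n,F}^Tu,$$
where $\psi_n$ is formed with $a_n,b_n$. Then $\hat x_n\to\hat x$. By (3.3) and Lemma 1, $\hat x_n$ is for large $n$ the selected solution for the load $r_n-A_n\hat x_n$. These loads tend to $r-A\hat x=d$, a contradiction. ∎

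### 3.2 Perturbations that preserve the rank of the whole matrix.

We can now say exactly when the first hypothesis in [8] suffices by itself.

**Corollary 1.** The bound (1.1) holds for all sufficiently small perturbations with $\operatorname{rank}A'=\operatorname{rank}A$ if and only if (2.1) has a unique solution or a solution in the interior of $B$. In every other case no rule for choosing a solution is continuous at $p$ under these perturbations.

**Proof.** If the solution is unique, then $A_F$ has independent columns and (3.1) is automatic. If there is an interior solution, then $A_F=A$. Proposition 1(a) applies in both cases.

Otherwise $Z\ne\emptyset$. Let $x$ be the chosen solution, let $\hat x$ be another solution, and put $h=\hat x-x$. Take $w\in R(A)$ satisfying (2.10), and define
$$A_\varepsilon=A-\varepsilon wh^T,\qquad d_\tau=d+\tau w.$$
Since $R(A_\varepsilon)\subset R(A)$, the rank is preserved for small $\varepsilon$. For $\tau>0$ the problem $(A,d_\tau,a,b)$ has the solution set $X(p)$ and the residual $r+\tau w$. For small $\tau>0$ the number $\kappa=w^T(r+\tau w)$ is non-zero.

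Fix such a $\tau$ and let $\varepsilon\to0$ with $\varepsilon\kappa>0$. Let $x_\varepsilon$ be any solution for $(A_\varepsilon,d_\tau,a,b)$. Every cluster point $y$ of $x_\varepsilon$ belongs to $X(p)$. For bounded $\xi$,
$$\|A_\varepsilon\xi+d_\tau\|^2=\|A\xi+d_\tau\|^2-2\varepsilon(h^T\xi)\,w^T(A\xi+d_\tau)+O(\varepsilon^2).$$
On $B$ the left side is minimized by $x_\varepsilon$, and the first term on the right by $\hat x$. Comparing these two points and dividing by $2\varepsilon\kappa$ gives $h^Ty\ge h^T\hat x$. Thus $\|y-x\|\ge\|h\|$. It follows that $\liminf\|x_\varepsilon-x\|\ge\|h\|$, however small $\tau$ is. ∎

### 3.3 Example.

Let $\ell=0$, $a=0$, and
$$A(\varepsilon)=\begin{pmatrix}1&1&0&0&0\\ \varepsilon&-2\varepsilon&1&-1&0\\0&0&1&1&1\end{pmatrix},\qquad d=\begin{pmatrix}-1\\0\\0\end{pmatrix}.$$
For every $\varepsilon$ the rank is 3 and the residual is zero. The last row forces $x_3=x_4=x_5=0$. Hence
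$$x_*=(\tfrac12,\tfrac12,0,0,0)^T\quad(\varepsilon=0),\qquad x_*=(\tfrac23,\tfrac13,0,0,0)^T\quad(\varepsilon\ne0).$$
The first two bounds are inactive at $x_*$. The last three are equalities at every solution. They do restrict the null space component, because $(0,0,1,1,-2)^T\in N(A(\varepsilon))$.

In the notation of [8] we therefore have $S=S_\delta=\{3,4,5\}$ and equal ranks, and yet (1.1) fails. Here $F=\{1,2\}$, and the rank of $A_F$ rises from 1 to 2. The example concerns the wording of Proposition 3 in [8]. We make no claim about the theorem in [9] from which it was deduced.

## 4. Families of problems.

In a simulation both of the problems being compared move, so a bound with a locally uniform constant is needed. We derive one for the barrier solution and then use it to classify the behaviour of the minimum-norm solution.

Let $\mathcal M$ be an arbitrary set of triples $(A,a,b)$. Let $\mathcal D$ be a relatively open subset of
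$$\{(A,d,a,b)\mid(A,a,b)\in\mathcal M,\ d\in\mathbb R^m\}.$$
Call an index set $J$ *stable* at $p$ if $\operatorname{rank}A_J'=\operatorname{rank}A_J$ for all $(A',a',b')\in\mathcal M$ near $(A,a,b)$. This property does not involve the load. Consider two conditions.

**(R)** For every $p\in\mathcal D$, the set $F(p)$ is stable at $p$.

**(R⁺)** For every $p\in\mathcal D$ and every $x\in X(p)$, the set $J(x)$ is stable at $p$.

The second implies the first, since $F(p)=J(x^\circ)$.

### 4.1 The barrier solution.

**Proposition 2.** Fix $z$. If (R) holds, then every $\bar p\in\mathcal D$ has a neighbourhood in $\mathcal D$ on which
$$\|x_\nu(p')-x_\nu(p)\|\le C\nu^{-1/2}\|p'-p\|,\qquad0<\nu\le1, \tag{4.1}$$
with $C$ independent of $p$, $p'$ and $\nu$. If (R) fails, then $x_\nu$ is not continuous on $\mathcal D$ for any $\nu\in(0,1]$.

**Proof.** The last assertion is Proposition 1(b). Assume (R). A bar marks quantities belonging to $\bar p$, and $x^\circ$ and $\sigma$ also belong to $\bar p$. For nearby $p$ and $i\notin\bar F$, let $\beta_i$ be the bound of $p$ indicated by $\sigma_i$. No constant below depends on $\nu$.

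*Step 1. A family of stable sets.* Put $T=\{i\mid\bar A_i^T\bar r=0\}$. Apply (2.9) to $\bar A$ for each $I$ with $\bar F\subset I\subset T$, and let $\mathcal J$ be the family of the resulting sets $J=\langle I\rangle$. It contains $\bar F$. In
$$0=\bar r^T\bar Ah=\sum_{i\in J\setminus I}h_i\bar A_i^T\bar r$$
all terms are non-negative and all $h_i$ are non-zero. Hence $J\subset T$.

Move the components of $x^\circ$ in $J\setminus\bar F$ a small distance $\tau$ into the box. Apply Lemma 1 to this point with $\rho=\bar r+\tau w$. The result is a load $\bar d+O(\tau)$ whose set $F$ equals $J$. Since $\mathcal D$ is open, (R) shows that every $J\in\mathcal J$ is stable at $\bar p$.

Let $U\subset\mathcal D$ consist of all $p$ with $(A,a,b)\in\mathcal M$ in a small ball about $\bar p$. On $U$ we may apply (W) to each $A_J$, $J\in\mathcal J$. By Lemma 2 and (2.2), for $p\in U$,
$$\bar F\subset F(p)\subset T.$$
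Also, every solution has $x_i$ close to $\beta_i$, and away from the opposite bound, for $i\notin\bar F$. The points $x_\nu(p)$ are uniformly bounded, by Lemma 2 and (2.8).

*Step 2. Layers.* Let $p\in U$, $x=x_\nu(p)$ and $s_i=s_i(x)$. We construct sets in $\mathcal J$ and numbers
$$\bar F=J_0\subsetneq J_1\subsetneq\dots\subsetneq J_L=F(p),\qquad\nu=t_0\ge t_1\ge\dots\ge t_L>0,$$
such that
$$s_i\ge\gamma t_j\quad\text{for }i\in J_j,\qquad\qquad s_i\le t_j\quad\text{for }i\notin J_{j-1}\text{ if }t_j<\nu. \tag{4.2}$$

Lemma 2 supplies a bounded solution $y$ whose slacks in $\bar F$ are bounded away from zero. Then (2.7) gives $s_i\ge\gamma\nu$ on $J_0$.

Suppose that $J_{j-1}\subsetneq F(p)$ has been found. Choose $i_*\notin J_{j-1}$ with the largest slack, and put
$$t_j=\min(s_{i_*},\nu),\qquad I=J_{j-1}\cup\{i_*\},\qquad J_j=\langle I\rangle.$$
Then $0<t_j\le t_{j-1}$, the second part of (4.2) holds, and the slacks in $I$ are at least $\gamma t_j$.

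Take $h$ from (2.9), project $h_{J_j}$ on $N(A_{J_j})$, and extend the result by zeros. By (W) this vector $\tilde h$ is close to $h$ when $U$ is small. Thus $\sigma_i\tilde h_i\ge\gamma$ on $J_j\setminus I$. For a small constant $\theta>0$ the point $y=x+\theta t_j\tilde h$ lies in $B$. It is a solution, and $s_i(y)\ge\gamma t_j$ on $J_j\setminus I$. Hence $J_j\subset F(p)$, and (2.7) gives
$$\nu\,s_i(y)/s_i\le2k\nu+Ct_j\le C\nu,\qquad i\in J_j\setminus I.$$
This proves the first part of (4.2). There are at most $k$ stages, so one $\gamma$ serves for all of them.

*Step 3. Changing the load.* Keep $A,a,b$ fixed and let $d$ run along a line segment within $U$. Then $v=Ax$, being the projection of $-d$ on a polyhedron, is piecewise affine, and $\|\dot v\|\le\|\dot d\|$. Consider an open interval on which $v$ is affine. Each of its points is a strict convex combination of any other point of the interval and a third one. Taking the same combinations of solutions shows that $F=F(p)$ and the components outside $F$ are constant on the interval.

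By the implicit function theorem, $x=x_\nu(p)$ is smooth on such an interval. With $W=\operatorname{diag}(W_i)$, differentiation of (2.6) gives
$$A_F\dot x_F=\dot v,\qquad W\dot x_F\in R(A_F^T).$$
For each $J\subset F$, therefore, $\dot x_J$ minimizes $\sum_{i\in J}W_i\xi_i^2$ subject to $A_J\xi=A_J\dot x_J$. Comparison with $\xi=A_J^+A_J\dot x_J$ yields
$$\sum_{i\in J}W_i\dot x_i^2\le\Big(\max_{i\in J}W_i\Big)\|A_J^+\|^2\|A_J\dot x_J\|^2. \tag{4.3}$$

Since $\nu/t_j^2\ge1$, (2.5) and (4.2) give $W_i\le C\nu/t_j^2$ on $J_j$. If $t_j<\nu$, they also give $W_i\ge\nu/t_j^2$ on $J_j\setminus J_{j-1}$. In that case (4.3) implies
$$\|\dot x_{J_j\setminus J_{j-1}}\|\le C\|A_{J_j}\dot x_{J_j}\|,\qquad\text{and hence}\qquad\|A_{J_{j-1}}\dot x_{J_{j-1}}\|\le C\|A_{J_j}\dot x_{J_j}\|.$$
Descend from $j=L$ to the largest $j$ with $t_j=\nu$. On that set $1\le W_i\le C/\nu$, and (4.3) gives $\|\dot x_{J_j}\|\le C\nu^{-1/2}\|\dot v\|$. Altogether,
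$$\|\dot x\|\le C\nu^{-1/2}\|\dot d\|. \tag{4.4}$$
By Proposition 1(a), $x$ is continuous at the finitely many break points. Integration proves (4.1) for data in $U$ that differ only in the load.

*Step 4. Changing the matrix and the bounds.* Let $p,p'\in U$ with $\eta=\|p'-p\|>0$ small. We construct a load $\hat d$ such that $\hat p=(A',\hat d,a',b')$ satisfies
$$\|\hat d-d\|\le C\eta,\qquad\|x_\nu(\hat p)-x_\nu(p)\|\le C\eta. \tag{4.5}$$

Let $x=x_\nu(p)$, $F=F(p)$ and $g=\psi(x)_F$, and use the layers of $x$. Let $\Pi_j$ and $\Pi_j'$ be the orthogonal projectors on $R(A_{J_j})^\perp$ and $R(A'_{J_j})^\perp$. They differ by $O(\eta)$. Put $u_j=(A_{J_j}^T)^+g_{J_j}$. By (2.6) and (4.2),
$$A_{J_j}^Tu_j=g_{J_j},\qquad\|u_j\|\le C\nu/t_j,\qquad\Pi_{j-1}(u_j-u_{j-1})=u_j-u_{j-1}.$$
Define
$$g'=A_F'^T\Big(u_0+\sum_{n=1}^L\Pi_{n-1}'(u_n-u_{n-1})\Big).$$
For $i\in J_j$ the terms with $n>j$ do not contribute to $g_i'$. The others sum to $u_j+O(\eta\nu/t_j)$. Hence
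$$|g_i'-g_i|\le C\eta\nu/t_j,\qquad i\in J_j. \tag{4.6}$$

For $i\in F$, let $j$ be the first index with $i\in J_j$, and let $\xi_i$ solve $\psi_i(\xi_i)=g_i'$. If $t_j=\nu$, then $W_i\ge1$ and (4.6) give $|\xi_i-x_i|\le C\eta$. If $t_j<\nu$, then $\gamma t_j\le s_i\le t_j$, so $W_i\ge\nu/(4t_j^2)$ within the distance $\gamma t_j/2$ of $x_i$. For $\eta$ below a fixed threshold, (4.6) then gives $|\xi_i-x_i|\le C\eta t_j\le C\eta$.

Let $\hat x_i$ solve the same equation with the bounds $a_i',b_i'$. The derivatives of its root with respect to the two bounds are $\nu/((\xi_i-a_i)^2W_i)$ and $\nu/((b_i-\xi_i)^2W_i)$. Both lie in $[0,1]$, so $|\hat x_i-\xi_i|\le2\eta$. For $i\notin F$ put $\hat x_i=\beta_i'$. Thus $\hat x=x+O(\eta)$.

Since $F=J_L\in\mathcal J$, it has a vector $w$ as in (2.9) for $\bar A$. When $U$ is small, $\sigma_iA_i'^T\Pi_L'w\ge\gamma$ for $i\notin F$. Moreover, $\Pi_L'r=r+O(\eta)$ and $\sigma_iA_i^Tr\ge0$ for $i\notin F$. For a sufficiently large constant $C_1$, the vector $\rho=\Pi_L'(r+C_1\eta w)$ therefore satisfies
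$$A_F'^T\rho=0,\qquad\sigma_iA_i'^T\rho>0\quad(i\notin F),\qquad\rho=r+O(\eta).$$
Put $\hat d=\rho-A'\hat x$. Lemma 1 gives $\hat x=x_\nu(\hat p)$, and (4.5) follows.

If $p$ and $p'$ lie in a sufficiently small neighbourhood of $\bar p$, then $\hat p\in U$. Step 3 applied to $\hat p$ and $p'$, together with (4.5), proves (4.1). ∎

### 4.2 The minimum-norm solution.

**Proposition 3.** Exactly one of the following cases occurs.

(i) (R⁺) holds. Then $x_0$ is locally Lipschitz on $\mathcal D$ for every $z$.

(ii) (R) holds and (R⁺) fails. Then, for every $z$, $x_0$ satisfies the pointwise bound of Proposition 1(a) throughout $\mathcal D$ and is locally Hölder with exponent $1/2$. For some $z$ there are $\gamma>0$ and pairs $p_n\ne p_n'$ in $\mathcal D$, tending to a common point of $\mathcal D$, with
$$\|x_0(p_n')-x_0(p_n)\|\ge\gamma\|p_n'-p_n\|^{1/2}. \tag{4.7}$$

(iii) (R) fails. Then, for some $z$, $x_0$ is not continuous on $\mathcal D$.

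**Proof.** (i) Fix $\bar p$ and use the notation of the preceding proof. Put $I_0=J(x_0(\bar p))$, and let $I_0\subset J\subset T$. Move the components of $x_0(\bar p)$ in $J\setminus I_0$ slightly into the box. By (2.2), the new point $y$ solves the problem with the nearby load $\bar r-\bar Ay$. Since $J(y)=J$, (R⁺) shows that $J$ is stable at $\bar p$.

For $p$ near $\bar p$ and small $\nu$, the point $x_\nu(p)$ is near $x_0(\bar p)$, by Proposition 1(a) and (2.8). Hence $1\le W_i\le C$ on $I_0$. In Step 3, replace the layers by the sets obtained from $I_0$ by adding the other indices of $F(p)$ one at a time, in order of increasing $W_i$. These sets are stable. In each of them the largest weight is at most $C$ times the weight of the index added last. The descent based on (4.3) now gives (4.4) without the factor $\nu^{-1/2}$. By (4.5), $x_\nu$ has a local Lipschitz constant independent of small $\nu$. Let $\nu\to0$.

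(ii) The pointwise bound is Proposition 1(a). By (2.8) and (4.1), locally
$$\|x_0(p')-x_0(p)\|\le2(2k\nu)^{1/2}+C\nu^{-1/2}\|p'-p\|.$$
The choice $\nu=\|p'-p\|$ gives the Hölder bound.

Since (R⁺) fails, there are $\bar p\in\mathcal D$, $x\in X(\bar p)$ and $(A_n,a_n,b_n)\to(\bar A,\bar a,\bar b)$ in $\mathcal M$ with $\operatorname{rank}A_{n,J}>\operatorname{rank}\bar A_J$, where $J=J(x)$. The least positive singular value $\omega_n$ of $A_{n,J}$ tends to zero. Choose unit vectors with
$$A_{n,J}v_n=\omega_nu_n,\qquad A_{n,J}^Tu_n=\omega_nv_n.$$
Let $\chi_i$ be $1$, $-1$ or $0$ according as $x_i$ is at its lower bound, at its upper bound or free. Take $z=x-\chi$, and fix $\theta>0$ with $\theta\|A_n\|\le1/2$ for all $n$.

For $t\in\{0,\theta\}$, let $y_n(t)$ equal $x_J+t\omega_nv_n$ on $J$ and lie at the perturbed bounds indicated by $\chi$ elsewhere. Let $r_n$ be the residual for $(A_n,\bar d,a_n,b_n)$. By Lemma 2, $r_n\to\bar r$, and this problem has a solution close to $x^\circ$. Hence $A_{n,i}^Tr_n=0$ on $\bar F\supset J$, and $\chi_iA_{n,i}^Tr_n\ge0$ elsewhere. For large $n$, therefore, $y_n(t)$ solves the problem with the load
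$$d_n(t)=r_n-A_ny_n(t),$$
and $d_n(t)\to\bar d$.

The vector $y_n(t)-z-tA_n^Tu_n$ vanishes on $J$, and for large $n$ it has the signs $\chi_i$ elsewhere. By (2.3), $y_n(t)$ is the solution nearest to $z$. The two solutions differ by $\theta\omega_n$ in norm, and the two loads by $\theta\omega_n^2$. This is (4.7).

(iii) At a point where (R) fails, take $z=x^\circ$ and apply Proposition 1(b). ∎

**Remark.** In case (ii), any map that stays within $\theta\omega_n/4$ of $x_0$ has a difference quotient of at least $1/(2\omega_n)$ on the pair just constructed. Choose $\nu$ so that $(2k\nu)^{1/2}=\theta\omega_n/4$. It follows that no rule with the accuracy (2.8) can have a Lipschitz constant $o(\nu^{-1/2})$ on a fixed neighbourhood of $\bar p$.

When all loads and bounds are admitted, the conditions concern the matrix alone and the reference point can be removed. Call $J$ a *face* of $A$ if
$$J=\{i\mid A_i^Tw=0\}\quad\text{for some }w\text{ with }A_i^Tw\ge0\text{ for all }i>\ell.$$

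**Corollary 2.** Let $A$ range over an arbitrary set $\mathcal A$ of $m\times k$ matrices, and admit all $d,a,b$ with $a_i<b_i$.

(a) The minimum-norm solution $x_*$ is continuous if and only if each $A\in\mathcal A$ has a neighbourhood in $\mathcal A$ on which $\operatorname{rank}A_J'=\operatorname{rank}A_J$ for every face $J$ of $A$. In that case (1.1) holds at every point, and (4.1) holds locally.

(b) It is locally Lipschitz if and only if the same rank condition holds for every index set $J$.

(c) If it is continuous but not locally Lipschitz, then $1/2$ is the largest exponent with which it is locally Hölder.

**Proof.** By (2.10), each $F(p)$ is a face. Conversely, given a face and its vector $w$, take $x_i=a_i$, $x_i=b_i$ or $x_i$ free according as $A_i^Tw$ is positive, negative or zero. Lemma 1 with $\rho=w$ shows that the face is a set $F(p)$. Every index set is $J(x)$ for some $x\in B$, and this $x$ is a solution for the load $-Ax$. Thus the two rank conditions are (R) and (R⁺). Finally,
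$$x_0(A,d,a,b)=z+x_*(A,\ d+Az,\ a-z,\ b-z),$$
and the change of data on the right is an invertible affine map of $\mathcal D$ onto itself. All $z$ therefore give the same behaviour, and Propositions 2 and 3 apply. ∎

### 4.3 Example.

A horizontal plate rests without friction on five supports at $(-1,0)$, $(0,\pm\varepsilon)$ and $(2,\pm1)$, where $|\varepsilon|\le1/4$. Here $\ell=0$, $a=0$, $z=0$, and
$$A(\varepsilon)=\begin{pmatrix}1&1&1&1&1\\-1&0&0&2&2\\0&\varepsilon&-\varepsilon&1&-1\end{pmatrix}.$$
Supports 2 and 3 lie inside the triangle formed by the others. A face is therefore either the whole index set, which has rank 3, or a subset of $\{1,4,5\}$. Hence (R) holds.

For $|t|\le1$ and $d=-(4,-2,2t\varepsilon^2)^T$, condition (2.3) with $u=(-1,1,-t)^T$ gives
$$x_*=(2,\ 1+t\varepsilon,\ 1-t\varepsilon,\ 0,\ 0)^T.$$
A change of order $\varepsilon^2$ in the load redistributes forces of order $\varepsilon$, as in Robinson's example [14]. By Proposition 2, the barrier solution remains locally Lipschitz as supports 2 and 3 pass through each other. This includes the loads at which the plate begins to tip.

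## 5. Practical considerations.

In [8] the matrix is $A=D^{-T}G$, where $D^TD$ is the mass matrix and the columns $g_i$ of $G$ are the constraint directions. With $w=Dv$ we have $A_i^Tw=g_i^Tv$. A face is thus the set of normal and friction constraints with zero relative velocity under some virtual velocity $v$ that penetrates no contact. Continuity of the forces for all loads and bounds requires that each such set keep its degree of redundancy. The rank of $G$ alone does not decide this.

The barrier solution gives exactly the same resultant $Ax$ as the minimum-norm solution. To compute it, one finds any solution of (2.1), determines $F(p)$ by linear programming on $X(p)$, and minimizes the smooth strictly convex function (2.4) subject to linear equations. By (2.8) and (4.1), the weight $\nu$ trades closeness to the minimum-norm solution against sensitivity. These statements refer to exact arithmetic.

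## 6. Generalizations.

The proofs use only the form (2.1), so they apply to least squares problems with bounds of any origin. The planar impulse problem in [8], with a fixed positive impulse friction coefficient, takes this form when each friction cone is parametrized by its two edges. The norm and the barrier then refer to the new variables.

Coinciding bounds, which occur when a friction limit vanishes, are excluded here as they are in Proposition 3 of [8]. The circular friction constraints of three space dimensions are not covered, since (H) and (T) depend on the constraints being linear. Finally, the results concern the problem solved in one time step. Convergence of the complete method, in which the friction bounds depend on earlier normal forces, is not proved here.
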